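# Empirical Minimization in Unbounded Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bartlett and Mendelson proved that, in a uniformly bounded, star-shaped Bernstein class, the expectation of the empirical minimizer maximizes a deterministic function up to a small tolerance. We establish a theorem of this kind without any of the three assumptions. Our tolerance depends only on the fluctuations of individual functions and on one slice of a lower envelope of the class. The envelope term is optimal for every distribution of the envelope. For star-shaped classes we obtain an explicit bound that extends the earlier theorem to heavy tails, and we determine how many moments are needed to retain its rate. The main tool is a version of Talagrand's inequality for classes of integrable functions.

**Keywords:** empirical minimization, heavy tails, concentration inequalities, one-sided empirical processes.

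## 1 Introduction

Let $X_1,\dots,X_n$ be independent with law $P$, and write $Pf=\mathbb Ef(X_1)$ and $P_nf=n^{-1}\sum_if(X_i)$. Consider a class $F$ of integrable functions with $0\in F$ and $Pf\ge0$ for all $f\in F$. Call $\hat f\in F$ a *$\rho$-minimizer* if $P_n\hat f\le\inf_FP_nf+\rho$. Our aim is to locate $P\hat f$ from both sides. The motivating example is an excess loss class, $f=\ell_g-\ell_{g^*}$, where $P\hat f$ is the excess risk.

Put
$$\xi_n(s)=\mathbb E\sup_{Pf=s}(P-P_n)f,\qquad \xi_n(0,s)=\mathbb E\sup_{Pf<s}(P-P_n)f,\qquad M=\sup_{s>0}(\xi_n(s)-s).$$
Let $r_{\epsilon,-}$ and $r_{\epsilon,+}$ be the infimum and supremum of $\{s>0:\xi_n(s)-s\ge M-\epsilon\}$. Bartlett and Mendelson [2, Theorem 3.1] assume that $F$ is bounded by $b$, star-shaped around $0$, and $(\beta,B)$-Bernstein, meaning $Pf^2\le B(Pf)^\beta$. Apart from a proviso about levels of order $1/n$, they show that $r_{\epsilon,-}\le P\hat f\le r_{\epsilon,+}$ with probability $1-2e^{-x}$, for the tolerance
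$$\epsilon=C\sqrt{(B+b)\max\{M,r^\beta\}\,\frac{x+\log n}{n}}+\rho.\tag{1.1}$$
Here $r$ is a level, not too small, at which $\xi_n(r)\le r/4$.

Boundedness excludes even squared loss with Gaussian noise, and later two-sided results also require light tails. The setting of [2] is retained in [3]. Chatterjee [7] treats convex constraints in the Gaussian sequence model. Van de Geer and Wainwright [21] treat bounded classes, with an extension to sub-Gaussian envelopes, and Saumard [19] treats bounded regression. Wu and Yang [22] estimate the minimal risk under exponential integrability. The small-ball method [15] does allow heavy tails, but gives upper bounds up to constant factors.

The obstacle is Talagrand's inequality [20, 6]. Its usual unbounded versions [1, 4, 10] involve $\sup_F|f|$, which may be infinite everywhere even when $\xi_n$ is small. What an excess loss class does have is a *lower* envelope, since $f\ge-\ell_{g^*}$ for every nonnegative loss. We show that this suffices.

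- Theorem 3.1 locates $P\hat f$ without boundedness, star-shapedness or finite variances, using a cumulative version of $\xi_n(s)-s$.
- Theorem 3.2 gives the interval $[r_{\epsilon,-},r_{\epsilon,+}]$ itself for unbounded star-shaped classes. For a Bernstein class with a lower envelope in $L_q$, $q\ge2$, at fixed confidence and with $M\le r\le1$, the tolerance has order
$$\sqrt{r^{\min\{\beta,\,(q-2)/(q-1)\}}\,\frac{\log n}{n}}+\rho.\tag{1.2}$$
- Section 4 shows that the envelope term in Theorem 3.1 is optimal, as is the exponent $(q-2)/(q-1)$. In particular, the rate (1.1) survives precisely when $q\ge(2-\beta)/(1-\beta)$.

These results rest on a concentration inequality, Theorem 2.1. Its closest predecessors are due to Marchina [12, 13], who uses martingale methods to obtain Fuk–Nagaev inequalities and bounds for functions that are unbounded on one side. See also [8] for one-sided bounds for nonnegative losses. Envelope slices of prescribed mean already occur in [13], where they are taken from a two-sided envelope and involve the expected suprema at all sample sizes up to $n$. Theorem 2.1 controls both tails using a one-sided envelope and the one-sided expected supremum at size $n$, and it assumes no particular tail behaviour.

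### 1.1 Concentration inequalities

Throughout, $e^{-n}\le\delta\le1/144$, $x=\log(1/\delta)$ and $\phi(u)=e^u-1-u$. For an integrable random variable $\zeta$, let $\bar\zeta$ be the average of $n$ independent copies. Define $d_\delta(\zeta)$ as the least $t\ge0$ such that
$$\mathbb E|\bar\zeta-\mathbb E\zeta|\le t\quad\text{and}\quad\Pr(|\bar\zeta-\mathbb E\zeta|>t)\le\delta.$$
Set $J_q=n^{1/q-1}\delta^{-1/q}$ for $q<\infty$, and $J_\infty=x/n$. The inequalities of Fuk–Nagaev [17, Corollary 1.8] and Bernstein give
$$d_\delta(\zeta)\le C_q\big(\|\zeta\|_2\sqrt{x/n}+\|\zeta\|_qJ_q\big),\qquad 2\le q\le\infty.\tag{1.3}$$

Write $X=(X_1,\dots,X_n)$. If the law of $Y$ has relative entropy $D$ with respect to $P^n$, the entropy inequality [5, Chapter 4] states that
$$\mathbb ET(Y)\le D+\log\mathbb Ee^{T(X)}.\tag{1.4}$$
If $S=\max_h\sum_ih(X_i)$ over finitely many $[0,1]$-valued functions, then $S$ is self-bounding, so by [5, Theorem 6.12],
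$$\log\mathbb Ee^{sS}\le(e^s-1)\mathbb ES,\qquad s\ge0.\tag{1.5}$$

We assume that every supremum can be computed over a countable subclass, as is the case for countable classes and their star-shaped hulls. We set $\sup\emptyset=-\infty$. Unless stated otherwise, $c$ and $C$ are positive absolute constants, not necessarily the same at each occurrence.

## 2 Comparing a supremum with a single function

Let $H\ge0$ be integrable, with nonincreasing rearrangement $H^*$ on $(0,1)$, and let $w>0$. If $PH>w$, choose $u_w$ with $\int_0^{u_w}H^*=w$. Otherwise put $u_w=1$. The symmetrized *top slice* of $H$ is
$$H_{[w]}=\varepsilon H^*(\omega)\mathbf 1\{\omega<u_w\},$$
where $\omega$ is uniform on $(0,1)$ and $\varepsilon$ is an independent random sign.

**Theorem 2.1** *Let $G$ be a nonempty class of mean-zero functions with $g\le H$ for all $g\in G$ and $\mathbb E\sup_GP_ng\le w$. Suppose that $\tau>0$ satisfies*
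$$\sup_{g\in G}d_\delta(g)\le\tau,\qquad d_\delta(H_{[w]})\le\tau,\qquad C\tau\le w.$$
*Then, for any bounded family of numbers $(c_g)$, the variable $Z=\sup_G(P_ng+c_g)$ satisfies*
$$\Pr(|Z-\mathbb EZ|>C\tau)\le C\delta.$$

Thus deviation inequalities for sums of real random variables transfer to suprema. For $H\equiv b$, (1.3) bounds the envelope term by $C(\sqrt{bwx/n}+bx/n)$, as in Talagrand's inequality.

### 2.1 A one-sided contraction inequality

Sums of squares are usually bounded by symmetrization and contraction. That route introduces the supremum in the opposite direction, which we do not control. The next result avoids it.

**Theorem 2.2** *Let $G$ be a finite class of mean-zero functions and put $W=\mathbb E\max_G\sum_ig(X_i)$. For every $a>0$,*
$$\mathbb E\max_{g\in G}\sum_{i=1}^n(g_+\wedge a)^2(X_i)\le24\Big(aW+n\max_{g\in G}P\min\{g^2,a|g|\}\Big).$$

By homogeneity we may take $a=1$. Write
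$$\nu=\max_GP\min\{g^2,|g|\},\qquad\tilde g=g\wedge1,\qquad T(X)=\max_G\sum_i\tilde g(X_i),$$
and note that $P\tilde g\ge-\nu$. The idea is to keep some of the sample points at which the maximizer is large and to resample the others. This makes $T$ large at a small cost in entropy. We need two lemmas, the first of which adapts an exchangeability argument from [13].

**Lemma 2.3** $\log\mathbb Ee^{T(X)}\le4(W+n\nu)$.

**Proof:** Let $X'$ be an independent copy of $X$. Let $g_k$ attain
$$\max_{g\in G}\Big(\sum_{i\le k}\tilde g(X_i)+\sum_{i\le n}\tilde g(X_i')\Big),$$
with ties broken in a fixed order. Let $R_k$ be the expectation $\mathbb E'$ of this maximum over $X'$. Then $R_0\le W$, and $R_n\ge T(X)-n\nu$ by Jensen's inequality. The increment $\Delta_k=R_k-R_{k-1}$ satisfies
$$\mathbb E'\tilde g_{k-1}(X_k)\le\Delta_k\le\mathbb E'\tilde g_k(X_k)\le1.$$

Let $\mathbb E_{k-1}$ denote expectation given $X_1,\dots,X_{k-1}$. Since $g_k$ is symmetric in $X_k,X_1',\dots,X_n'$,
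$$\mathbb E_{k-1}\Delta_k\le\frac1n\,\mathbb E_{k-1}\sum_i\tilde g_k(X_i')\le\frac Wn.$$
The function $e^y-ey$ is convex and decreasing on $(-\infty,1]$, and $g_{k-1}$ does not depend on $X_k$. Using $e^{\tilde g}\le1+\tilde g+\min\{g^2,|g|\}$, we obtain
$$\mathbb E_{k-1}(e^{\Delta_k}-e\Delta_k)\le\max_GP(e^{\tilde g}-e\tilde g)\le1+e\nu.$$
Hence $\mathbb E_{k-1}e^{\Delta_k}\le\exp(e(W/n+\nu))$. Iterating gives the claim, with the constant $1+e$. ∎

The second lemma is a weighted variant of the second moment computation used by Mossel, Niles-Weed, Sun and Zadik [16] for the spread lemma.

**Lemma 2.4** *Let $\theta_1,\dots,\theta_n$ be $[0,1]$-valued functions of $X$. Given $X$, and independently for each $i$, set $Y_i=X_i$ with probability $\theta_i$, and otherwise draw $Y_i$ afresh from $P$. Then $Y$ has a density $\Lambda$ with respect to $P^n$, and*
$$\mathbb E\Lambda^2(X)\le\mathbb E\prod_i(1+\theta_i^2).$$

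**Proof:** Let $p_I(X)$ be the conditional probability that the set of retained indices is $I$, and let $\mathbb E_I$ denote expectation given $(X_i)_{i\in I}$. Then $\Lambda=\sum_I\mathbb E_Ip_I$. Independence gives $\mathbb E_I\mathbb E_J=\mathbb E_{I\cap J}$. Grouping pairs by $K=I\cap J$, and then using Jensen's inequality,
$$\mathbb E\Lambda^2=\sum_{I,J}\mathbb E\big[(\mathbb E_{I\cap J}p_I)(\mathbb E_{I\cap J}p_J)\big]\le\sum_K\mathbb E\Big(\mathbb E_K\sum_{I\supseteq K}p_I\Big)^2\le\sum_K\mathbb E\prod_{i\in K}\theta_i^2.\qquad∎$$

**Proof:** *(of Theorem 2.2)* Let $S=\max_G\sum_i(g_+\wedge1)^2(X_i)$, attained at $\hat g$. Apply Lemma 2.4 with $\theta_i=\frac12(\hat g_+\wedge1)(X_i)$. Evaluating the maximum in $T(Y)$ at $\hat g$ gives
$$\mathbb ET(Y)\ge\tfrac12\mathbb ES-n\nu.$$
By Jensen's inequality and (1.5), the relative entropy of $Y$ is at most
$$\log\mathbb E\Lambda^2\le\log\mathbb Ee^{S/4}\le0.29\,\mathbb ES.$$
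Now (1.4) and Lemma 2.3 yield $0.21\,\mathbb ES\le5(W+n\nu)$. ∎

### 2.2 Coupling with a conditioned sample

We use Marton's coupling [14]. Transport arguments of this type were applied to empirical processes by Samson [18]. What matters below is that in part 2 the maximum stays outside the integral.

**Lemma 2.5** *Let $P^n(A)=\pi>0$ and $D=\log(1/\pi)$. There are $X\sim P^n$, $Y\sim P^n(\cdot\mid A)$ and variables $\chi_k\in\{0,1\}$, with $X_k=Y_k$ whenever $\chi_k=0$, such that the following hold for both $(U,V)=(X,Y)$ and $(U,V)=(Y,X)$.*

1. *For nonnegative functions $v_k$ of $U$, $\ \mathbb E\sum_k\chi_kv_k\le(2D\,\mathbb E\sum_kv_k^2)^{1/2}$.*
2. *If $\hat h$ is selected, as a function of $U$, from a finite family of nonnegative functions, then*
$$\mathbb E\sum_k\chi_k\hat h(V_k)\le\min\Big\{D+n\max_hP\phi(h),\ \frac n\pi\max_hPh\Big\}.$$
*When $V=X$, the left side is also at most $(2Dn\max_hPh^2)^{1/2}$.*

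**Proof:** Let $q_k$ be the $P$-density of $Y_k$ given $Y_1,\dots,Y_{k-1}$ under $P^n(\cdot\mid A)$. With $\psi(s)=s\log s-s+1$, the chain rule gives $\sum_k\mathbb EP\psi(q_k)=D$.

At step $k$, draw $X_k\sim P$ independently of the past $\mathcal F_{k-1}$. With probability $1\wedge q_k(X_k)$, put $Y_k=X_k$ and $\chi_k=0$. Otherwise put $\chi_k=1$ and draw $Y_k$ from the density proportional to $(q_k-1)_+$. This produces the required marginals. Given $\mathcal F_{k-1}$ and $\chi_k=1$, the variables $X_k$ and $Y_k$ are independent, with densities $(1-q_k)_+/p_k$ and $(q_k-1)_+/p_k$, where $p_k=\Pr(\chi_k=1\mid\mathcal F_{k-1})$.

The law of $(U_i)_{i>k}$ given $\mathcal F_k$ depends only on $(U_i)_{i\le k}$. Hence $(\chi_k,V_k)$ is independent of $U$ given $\mathcal F_{k-1}$ and $U_k$. It follows that $\gamma_k=\Pr(\chi_k=1\mid\mathcal F_{k-1},U)$ equals $(1-q_k(X_k))_+$ if $U=X$, and $(1-1/q_k(Y_k))_+$ if $U=Y$. Since $(s-1)^2\le2\max\{1,s\}\psi(s)$, we have $\mathbb E\sum_k\gamma_k^2\le2D$ in both cases. Part 1 follows by Cauchy–Schwarz.

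Put $e_k=(q_k-1)_+$ if $V=Y$, and $e_k=(1-q_k)_+$ if $V=X$. The same conditional independence gives
$$\mathbb E\chi_k\hat h(V_k)=\mathbb E\Big[\frac{\gamma_k}{p_k}P(e_k\hat h)\Big]\le\mathbb E\max_hP(e_kh),$$
with $0/0=0$. Young's inequality $e_kh\le\psi(q_k)+\phi(h)$ proves the first bound in part 2.

If $V=X$, the second bound follows from $e_k\le1$. The third follows from $Pe_k^2\le2P\psi(q_k)$ and Cauchy–Schwarz.

If $V=Y$, the maximizer $h_k$ of $P(e_kh)$ is a function of $Y_1,\dots,Y_{k-1}$. Since $e_k\le q_k$ and the law of $Y$ is at most $P^n/\pi$,
$$\mathbb EP(e_kh_k)\le\mathbb Eh_k(Y_k)\le\pi^{-1}\max_hPh.\qquad∎$$

Call $h\ge0$ *admissible* if $h\le h'+h''$ for nonnegative functions satisfying
$$nP\phi(h')\le3x,\qquad nPh''\le x/6,\qquad nP(h''\ne0)\le16\delta.$$
Since $\min\{h^2,h\}\le4h'^2+2h''$, an admissible function satisfies
$$nP\min\{h^2,h\}\le25x.\tag{2.1}$$
The next lemma is proved in the appendix.

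**Lemma 2.6** *If $\mathbb E\zeta=0$ and $nd_\delta(\zeta)\le x/96$, then $|\zeta|$ is admissible. If $\zeta$ is also symmetric, every nonnegative variable stochastically dominated by $|\zeta|$ is admissible.*

**Proof:** *(of Theorem 2.1)* By monotone convergence we may take $G$ finite. By scaling we may take $n\tau=x/96$. Put $a=H^*(u_w)$ if $PH>w$, and $a=0$ otherwise. Then $(H-a)_+$ is stochastically dominated by $|H_{[w]}|$. By Lemma 2.6, these two variables and all the functions $|g|$ are admissible.

If $a>0$, then $|H_{[w]}|$ has mean $w$ and takes values in $\{0\}\cup[a,\infty)$. Thus (2.1) gives
$$nw\min\{a,1\}\le25x=2400n\tau.$$
Because $C\tau\le w$, we conclude that $a<1$ and $naw\le25x$. Theorem 2.2 and (2.1) now show that
$$S(X)=\max_G\sum_i(g_+\wedge a)^2(X_i)$$
has mean at most $Cx$.

Take a set $A$ of measure $\pi\ge\delta$, so that $D\le x$, and use the coupling of Lemma 2.5. Applying (1.4) and (1.5) to $S/a^2$ gives
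$$\mathbb ES(Y)\le a^2D+2\mathbb ES(X).\tag{2.2}$$
Hence $\mathbb ES(Y)\le Cx$ as well. If $a=0$, then $S=0$ and these bounds are trivial.

If $\hat g$ attains $Z(U)$, then
$$n(Z(U)-Z(V))\le\sum_k\chi_k\Big[(\hat g_+\wedge a)(U_k)+(H-a)_+(U_k)+|\hat g|(V_k)\Big].\tag{2.3}$$
Add the right sides for the two orders of $(U,V)$, and replace each admissible function by its bound $h'+h''$. This gives $n|Z(X)-Z(Y)|\le T'+T''$, where $T''$ collects the four sums involving $h''$.

Apply part 1 of Lemma 2.5 to the first term of (2.3). Apply part 2 to the functions $h'$, $h''$ and $\mathbf 1\{h''\ne0\}$, exchanging $U$ and $V$ for the fixed function $(H-a)_+$. The result is
$$\mathbb ET'\le Cn\tau,\qquad\mathbb ET''\le Cn\tau/\pi,\qquad\Pr(T''\ne0)\le64\delta/\pi.\tag{2.4}$$

Let $m$ be a median of $Z$. The choices $A=\{Z\ge m\}$ and $A=\{Z\le m\}$ show that $\mathbb E|Z-m|\le C\tau$.

Finally take $A=\{|Z-m|>K\tau\}$, and suppose that $\pi\ge256\delta$. By (2.4) and Markov's inequality, with probability at least $1/4$ we have
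$$T''=0,\qquad T'\le Cn\tau,\qquad|Z(X)-m|\le C\tau.$$
On this event $|Z(Y)-m|\le C\tau$, which contradicts $Y\in A$ if $K$ is a large enough absolute constant. Therefore $\pi<256\delta$. Since $|m-\mathbb EZ|\le C\tau$, the theorem follows. ∎

## 3 Empirical minimization

For an interval $I$, put
$$Z(I)=\sup\{-P_nf:f\in F,\ Pf\in I\},\qquad\mu(I)=\mathbb EZ(I),$$
so that $\mu(\{s\})=\xi_n(s)-s$. Fix $r>0$ and define
$$\begin{aligned}s_-(\epsilon)&=\inf\{s\in[0,r]:\mu([0,s])\ge\mu([0,r])-\epsilon\},\\ s_+(\epsilon)&=\sup\{s\in[0,r]:\mu([s,r])\ge\mu([0,r])-\epsilon\}.\end{aligned}$$
Cumulative sets are also used in place of single levels in [7, 21]. Our hypotheses concern only the localized class
$$F^r=\{f\in F:Pf\le r\}\cup\{rf/Pf:f\in F,\ Pf>r\}.$$

**Theorem 3.1** *Suppose that $Pf-f\le H$ for all $f\in F^r$, with $H$ integrable, and that*
$$\mathbb E\sup_{f\in F^r}(P-P_n)f\le w,\qquad\mathbb E\sup_{f\in F^r,\,Pf=r}(P-P_n)f\le r/4.$$
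*Let $\tau>0$ satisfy*
$$\tau\ge\max\Big\{\sup_{f\in F^r}d_\delta(f),\ d_\delta(H_{[w]})\Big\},\qquad C\tau\le\min\{r,w\}.$$
*For $0\le\rho<r/2$, both of the following hold with probability at least $1-C\delta$.*

1. *Every $\rho$-minimizer satisfies $s_-(\rho+C\tau)\le P\hat f\le s_+(\rho+C\tau)$.*
2. *If $\rho\ge C\tau$, then $\inf P\hat f\le s_-(\rho-C\tau)$ and $\sup P\hat f\ge s_+(\rho-C\tau)$, where $\hat f$ ranges over the $\rho$-minimizers.*

Together the two parts identify the extreme expectations of the $\rho$-minimizers, up to a change of $C\tau$ in $\rho$. Integrability of $H$ is no extra restriction: by Jensen's inequality, $\sup_{F^r}(Pf-f)$ has mean at most $nw$.

For star-shaped classes we can return to the interval of [2]. To avoid a trivial case, assume that $Pf>0$ for some $f\in F$.

**Theorem 3.2** *Let $F$ be star-shaped around $0$, let $p,q\in[2,\infty]$, and let $0<r\le b$. Suppose that every $f\in F$ with $Pf\le r$ satisfies*
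$$\|f\|_2\le\sigma,\qquad\|f\|_p\le\kappa,\qquad f\ge-H_0,$$
*where $\|H_0\|_q\le b$. Put $\alpha=(q-2)/(q-1)$, with $\alpha=1$ for $q=\infty$. Fix $r_0>0$, let $L=x+\log(2+nr/r_0)$, and define*
$$\Delta(u)=\sqrt{\frac{(\sigma^2+b^{2-\alpha}u^\alpha)L}{n}}+bJ_q+\kappa J_p.$$
*Assume that $\xi_n(r)\le r/4$, $C\Delta(r)\le r$, $0\le\rho<r/2$ and*
$$\epsilon\ge C\Delta(\max\{r,M\})+\rho,$$
*where $C$ depends only on $p$ and $q$. With probability at least $1-C\delta$, every $\rho$-minimizer satisfies the following.*

1. *$P\hat f\le\max\{r_0,r_{\epsilon,+}\}$.*
2. *$P\hat f\ge r_{\epsilon,-}$, provided that $\xi_n(0,r_0)<M-\epsilon$.*

To recover the bounded case, take $p=q=\infty$, $\kappa=b$, $\sigma^2=Br^\beta$ and $r_0$ of order $1/n$. For $r\le\min\{1,b\}$, the condition $C\Delta(r)\le r$ follows from
$$r\ge C\max\{bL/n,\ (BL/n)^{1/(2-\beta)}\},$$
which is the requirement in [2]. The tolerance is then at most (1.1), up to the constant.

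For an unbounded Bernstein class one may always take $p=2$ and $\kappa=\sigma=\sqrt{Br^\beta}$, so nothing further is assumed about the positive parts of the functions. This gives (1.2). Indeed, at fixed confidence, $r\ge cJ_q$ implies $J_q\le C\sqrt{r^\alpha/n}$.

As an example, consider squared loss over a convex class with risk minimizer $g^*$. Suppose that $\|g-g^*\|_4\le K\|g-g^*\|_2$ throughout the class, and that the residual $\eta$ of $g^*$ is in $L_{2q}$. Then $f=(g-g^*)^2-2\eta(g-g^*)$ and $Pf\ge\|g-g^*\|_2^2$. The star-shaped hull of the excess loss class therefore satisfies the moment assumptions with
$$H_0=\eta^2,\qquad p=2,\qquad\sigma=\kappa=K^2r+2K\|\eta\|_4\sqrt r.$$
No envelope for the predictors is needed, nor any independence between residual and design.

We first prove the general theorem, which compares $Z(I)$ on a bounded number of intervals.

**Proof:** *(of Theorem 3.1)* Let $K$ be the constant of Theorem 2.1. Apply that theorem to the functions $Pf-f$ with $f\in F^r$ and $Pf=r$, if there are any. With probability at least $1-K\delta$, all these $f$ satisfy $P_nf\ge r/2$. By scaling, so does every $f\in F$ with $Pf\ge r$. Since $0\in F$, on this event all $\rho$-minimizers have $P\hat f<r$, and $-\inf_FP_nf=Z([0,r])$.

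With $c_g=-Pf$, Theorem 2.1 also gives
$$\Pr(|Z(I)-\mu(I)|>K\tau)\le K\delta$$
for each interval $I\subseteq[0,r]$ whose class is nonempty. Empty classes can be ignored.

Put $\epsilon=\rho+3K\tau$, and let $I$ be $[0,s_-(\epsilon))$ or $(s_+(\epsilon),r]$. Monotone convergence gives $\mu(I)\le\mu([0,r])-\epsilon$. Hence $Z(I)<Z([0,r])-\rho$ with probability at least $1-2K\delta$. This proves part 1.

For part 2, put $\epsilon=\rho-3K\tau$ and take $0\le s<s_+(\epsilon)$. Then $\mu([s,r])\ge\mu([0,r])-\epsilon$. With probability at least $1-3K\delta$, it follows that $Z([s,r])>-\inf_FP_nf-\rho$, so some $\rho$-minimizer has $P\hat f\ge s$. These events decrease as $s$ increases, and we may let $s\uparrow s_+(\epsilon)$. The argument for $s_-$ is the same. ∎

To pass from intervals to single levels we use a grid, as in [2]. A union bound over the grid would multiply the polynomial tail probabilities by its size. We avoid this loss by bounding the maximum over the grid in expectation.

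**Lemma 3.3** *For $j\le N$, let $Z_j=\sup_{G_j}P_ng$, where $G_j$ is nonempty and $\mathbb EZ_j\le w$. Suppose that $Pg=0$, $Pg^2\le\sigma^2$ and $g\le H$ for all functions involved. For every $a>0$,*
$$\mathbb E\max_j(Z_j-\mathbb EZ_j)\le C\sqrt{\big(\sigma^2+aw+P(H-a)_+^2\big)\frac{\log N}{n}}+\frac{Ca\log N}{n}.$$

**Proof:** We may take the classes finite. Let $A_j$ be the event that $j$ is the first maximizing index. Discard null events, and put $\pi_j=\Pr(A_j)$ and $D_j=\log(1/\pi_j)$. Write $R=\sum_k(H-a)_+^2(X_k)$.

Use (2.3) for $Z_j$, with $A=A_j$ and $(U,V)=(Y,X)$. Bound its first two terms by part 1 of Lemma 2.5, and its third by the last assertion of part 2. By (2.2) and Theorem 2.2,
$$n\big(\mathbb E[Z_j\mid A_j]-\mathbb EZ_j\big)\le\sqrt{2D_j}\Big(\sqrt{a^2D_j+48n(aw+\sigma^2)}+\sqrt{\mathbb E[R\mid A_j]}+\sigma\sqrt n\Big).$$
Multiply by $\pi_j$ and sum, using Cauchy–Schwarz and $\sum_j\pi_jD_j\le\log N$. ∎

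**Proof:** *(of Theorem 3.2)* Constants here may depend on $p$ and $q$. Star-shapedness gives $\xi_n(s)\le s/4$ for $s\ge r$, while $\xi_n(s)\ge0$ for small $s$. Hence $M$ is approached within $(0,r]$, and $0\le M\le PH_0\le b$. Put $w=\max\{r,M\}$ and $H=H_0+r$, so that $\|H\|_q\le2b$.

Hölder's inequality gives $\|H_{[u]}\|_2^2\le(2b)^{2-\alpha}u^\alpha$. Also $\Delta(u)/u$ is decreasing. By (1.3), for every $u\ge r$, Theorem 2.1 therefore applies with $\tau=C\Delta(u)$ to any subclass of $\{Pf\le r\}$ on which $\mathbb E\sup(P-P_n)f\le u$. Taking $u=r$ shows, as in the previous proof, that $P\hat f<r$ with probability at least $1-C\delta$.

We claim that every interval $I\subseteq[r_0,r]$ satisfies
$$\mu(I)\le\sup_{s\in I}(\xi_n(s)-s)+C\Delta(w).\tag{3.1}$$
By monotone convergence, assume that $I$ is closed and its class is nonempty. Keep those points $s_j=\min I+jr_0/n$ of $I$ whose level sets are nonempty. There are $N\le1+nr/r_0$ of them, and $\xi_n(s_j)\le2w$.

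Take $a=2b(b/w)^{1/(q-1)}$, which means $a=2b$ when $q=\infty$. Then
$$aw=2b^{2-\alpha}w^\alpha,\qquad P(H-a)_+^2\le4b^{2-\alpha}w^\alpha,\qquad\frac{aL}n\le\frac{2\Delta(w)^2}w\le\Delta(w).$$
By Lemma 3.3, the mean of $Q=\max_jZ(\{s_j\})$ is bounded by the right side of (3.1).

Each $f$ with $Pf\in I$ is a multiple, by a factor in $[1,1+1/n]$, of a member of $F$ at a grid level. Thus $Z(I)\le Q+Q_+/n$. Since $Q_+\le P_nH_0$ and $b/n\le bJ_q$, (3.1) follows. In particular,
$$\mathbb E\sup_{Pf\in I}(P-P_n)f\le\mu(I)+r\le3w,$$
so $|Z(I)-\mu(I)|\le C\Delta(w)$ with probability at least $1-C\delta$.

Apply this to $(\max\{r_0,r_{\epsilon,+}\},r]$ and to $[r_0,r]\cap[0,r_{\epsilon,-})$. For each of them, with probability at least $1-C\delta$,
$$Z(I)\le M-\epsilon+C\Delta(w).\tag{3.2}$$
Under the hypothesis of part 2, (3.2) also holds for $I=[0,r_0)\cap[0,r]$. This follows directly from Theorem 2.1, because $\mu(I)\le\xi_n(0,r_0)<M-\epsilon\le w$.

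Finally choose $s\le r$ with $\xi_n(s)-s\ge M-\Delta(w)$. Since $\xi_n(s)\le2w$, we have $Z(\{s\})\ge M-C\Delta(w)$ with probability at least $1-C\delta$. By the choice of $\epsilon$, an interval satisfying (3.2) then contains the expectation of no $\rho$-minimizer. ∎

## 4 Unbounded vs. bounded classes

The tails of individual functions must enter the tolerance. If $Pg=0$ and $\Pr(P_ng<-\ell)>\delta$, the class $\{0,\ell+g\}$ has $s_+(\epsilon)=0$ for $\epsilon<\ell$. Yet its minimizer has expectation $\ell$ with probability greater than $\delta$.

We now show that the envelope term is necessary as well, up to constant factors in $\epsilon$ and $\delta$. This holds for every envelope distribution, even when individual functions hardly fluctuate.

**Theorem 4.1** *Let $\delta\le1/576$, and let $H$ and $w$ satisfy $0<Cd_\delta(H_{[w]})\le w$. There is a finite class satisfying the assumptions of Theorem 3.1, with $r=w$, an envelope distributed as $H$, and $\sup_Fd_\delta(f)$ as small as desired, that has the following property. With probability greater than $\delta$, every exact minimizer satisfies*
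$$P\hat f\notin[s_-(\epsilon),s_+(\epsilon)],\qquad\epsilon=c\,d_{4\delta}(H_{[w]}).$$

**Proof:** Work on $(0,1)\times\{-1,1\}$ with $H=H^*(\omega)$, and let $h$ be the positive part of $H_{[w]}$. Then $Ph\le w/2$, and $0$ is a median of $h$. We first show that
$$\Pr(|P_nh-Ph|>\epsilon)>2\delta.\tag{4.1}$$

Suppose otherwise, and put $h'=h\wedge2n\epsilon$. Lemma A.1, with $t=n\epsilon$ and $2\delta$ in place of $\delta$, gives
$$\Pr(P_nh\ne P_nh')\le32\delta,\qquad\operatorname{var}(P_nh')\le C\epsilon^2.$$
By Chebyshev's inequality, with positive probability $P_nh$ lies within $\epsilon$ of $Ph$ and within $C\epsilon$ of $Ph'$. Hence $P(h-h')\le C\epsilon$, and so $\mathbb E|P_nh-Ph|\le C\epsilon$. The negative part of $H_{[w]}$ has the same law as $h$. Thus $d_{4\delta}(H_{[w]})\le C\epsilon$, which is false for small $c$.

By (4.1), there is $\epsilon'\in(\epsilon,2\epsilon)$ such that either $\Pr(P_nh>Ph+\epsilon')>\delta$ or $\Pr(P_nh<Ph-\epsilon')>\delta$. Put $\ell=Ph+\epsilon'$ in the first case and $\ell=Ph-\epsilon'$ in the second. In both cases $0<\ell<w$.

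Partition the space into $m$ cells of equal measure. Let $F$ consist of $0$ and the functions
$$f_E=\ell+P(h\mathbf 1_E)-h\mathbf 1_E,\tag{4.2}$$
where $E$ is a union of at most $n$ cells. As $m\to\infty$, $\gamma=\max_EP(h\mathbf 1_E)$ tends to $0$. We have
$$Pf_E=\ell,\qquad Pf_E-f_E\le h\le H,\qquad d_\delta(f_E)\le2\gamma/\delta,$$
so the assumptions of Theorem 3.1 hold for large $m$. Since some $E$ covers the sample, $V=\max_E(-P_nf_E)$ satisfies
$$P_nh-\ell-\gamma\le V\le P_nh-\ell.\tag{4.3}$$

In the first case $\mathbb EV\le-\epsilon'$, so $s_+(\epsilon)=0$. But $\Pr(V>0)>\delta$ for large $m$, and on this event $P\hat f=\ell$.

In the second case $\mathbb EV>\epsilon$ for large $m$, so $s_-(\epsilon)=\ell$. But $\Pr(V<0)>\delta$, and on this event $P\hat f=0$. ∎

The same construction shows that both envelope terms of Theorem 3.2 are needed, even under the strongest Bernstein condition. We make no optimality claim for the logarithm of the grid size in $L$.

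**Theorem 4.2** *Let $2\le q<\infty$, $x\ge30$ and $0<r\le1$. Suppose that $t=\sqrt{r^\alpha x/n}+J_q\le r/2$, and put $\epsilon=ct$. There is a star-shaped $(1,1)$-Bernstein class with $M=0$, $\sup_FPf<r$ and a lower envelope of $L_q$ norm at most $1$, whose exact minimizers satisfy*
$$\Pr\big(P\hat f>\max\{\epsilon,r_{\epsilon,+}\}\big)>\delta.$$

**Proof:** On $(0,1)$ let $h=\theta^{-1/q}\mathbf 1_{(0,\theta)}$, so that $\|h\|_q=1$. We consider two values of $\theta$.

First take $\theta=(r/2)^{q/(q-1)}$. Then $Ph=r/2$, $Ph^2=(r/2)^\alpha$ and $x\le n\theta$. The reverse Chernoff bound of [9] states that
$$\Pr\big(\mathrm{Bin}(n,\theta)\ge(1+s)n\theta\big)\ge e^{-9s^2n\theta}$$
whenever $0<s,\theta\le1/2$ and $s^2n\theta\ge3$. With $s^2=x/(10n\theta)$, it gives $P_nh-Ph\ge\sqrt{r^\alpha x/(20n)}$ with probability greater than $\delta$.

Next take $\theta=2\delta/n$. Then $Ph\le2\delta J_q\le r/2$. The sample meets $(0,\theta)$ with probability at least $1-e^{-2\delta}>\delta$, and in that event $P_nh-Ph\ge J_q/2$.

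For one of these choices, $\Pr(P_nh>Ph+2\epsilon)>\delta$. Put $\ell=Ph+2\epsilon<r$, and take the star-shaped hull of the functions (4.2). Its members are at least $-h$. For large $m$ we have $Pf_E^2\le\ell^2+P(h^2\mathbf 1_E)\le\ell$, so the hull is $(1,1)$-Bernstein.

By (4.3), $\xi_n(s)-s=(s/\ell)\mathbb EV\le-2\epsilon s/\ell$ for $0<s\le\ell$. Hence $M=0$ and $r_{\epsilon,+}\le\ell/2$. On the event $V>0$, which has probability greater than $\delta$ for large $m$, we have $P\hat f=\ell$. ∎

These classes are $(\beta,1)$-Bernstein for every $\beta\le1$. Fix $x$ and take $r=n^{-\gamma}$ with $0<\gamma<1/2$. Then $\sqrt{r^\alpha/n}$ exceeds the rate in (1.1) by a power of $n$ whenever $\alpha<\beta$. Together with (1.2), this establishes the threshold $q=(2-\beta)/(1-\beta)$. In particular, for $\beta=1$ no finite moment of the lower envelope preserves the bounded rate.

## A Appendix: Proofs

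The following lemma is a standard application of symmetrization and the Kahane–Hoffmann-Jørgensen stopping argument; see [11]. We use Lévy's inequalities [11, Proposition 2.3]. For independent symmetric summands with sum $S$, they bound by $2\Pr(|S|>s)$ the probability that some summand exceeds $s$ in absolute value, and likewise for the partial sums.

**Lemma A.1** *Let $\zeta_1,\dots,\zeta_n$ be independent copies of $\zeta$, and suppose that $\Pr(|\sum_i\zeta_i-z|>t)\le\delta$ for some $z$ and some $t>0$. Let $m$ be a median of $\zeta$ and put $u=|\zeta-m|$. Then*
$$n\Pr(u>2t)\le16\delta,\qquad n\mathbb E\phi\Big(\frac{x}{16t}(u\wedge2t)\Big)\le8x.$$
*If also $\mathbb E|\sum_i\zeta_i-z|\le t$, then $n\mathbb Eu\mathbf 1\{u>2t\}\le16t$.*

**Proof:** Let $\eta_i$ be the difference of $\zeta_i$ and an independent copy. Then $\Pr(|\sum_i\eta_i|>2t)\le2\delta$. Since $\Pr(u>s)\le2\Pr(|\eta_1|>s)$ for all $s$, it suffices to prove the three bounds for $|\eta_1|$ with the right sides halved.

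Lévy's inequality gives $\Pr(\max_i|\eta_i|>2t)\le4\delta$. Therefore $n\Pr(|\eta_1|>2t)\le-\log(1-4\delta)\le8\delta$.

Clip each $\eta_i$ to $[-2t,2t]$, and let $S_k$ be the partial sums of the clipped variables. Then $\Pr(|S_n|>2t)\le6\delta$, so
$$\Pr\big(\max_k|S_k|>2t\big)\le12\delta\le e^{-x/2}.$$
Restart the walk whenever its displacement exceeds $2t$. Each such displacement is at most $4t$, so the strong Markov property gives $\Pr(|S_n|>4jt)\le e^{-jx/2}$ for integers $j\ge1$. With $\lambda=x/(16t)$,
$$\big(\mathbb E\cosh(\lambda(|\eta_1|\wedge2t))\big)^n=\mathbb Ee^{\lambda S_n}\le\sum_{j\ge0}e^{(j+1)x/4-jx/2}\le e^x.$$
Since $\phi(v)\le2(\cosh v-1)$ and $x\le n$, this yields $n\mathbb E\phi(\lambda(|\eta_1|\wedge2t))\le4x$.

For the last bound, consider the disjoint events on which exactly one $|\eta_i|$ exceeds $2t$. Together with Lévy's inequality they give
$$\tfrac n2\,\mathbb E|\eta_1|\mathbf 1\{|\eta_1|>2t\}\le\mathbb E\max_i|\eta_i|\le2\,\mathbb E\Big|\sum_i\eta_i\Big|\le4t.\qquad∎$$

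**Proof:** *(of Lemma 2.6)* Apply Lemma A.1 with $z=0$ and $t=x/96$. Set
$$h'=|m|+(u\wedge2t),\qquad h''=u\mathbf 1\{u>2t\}.$$
Then $|\zeta|\le h'+h''$, and $h''$ satisfies the required bounds. Since $\mathbb E\zeta=0$ and $\phi(v)\ge v^2/2$ for $v\ge0$,
$$|m|\le\mathbb Eu\le\tfrac23\sqrt{x/n}+x/(6n)\le\tfrac56\sqrt{x/n}.$$
Convexity, together with $\phi(v)\le v^2$ on $[0,1]$, gives
$$n\mathbb E\phi(h')\le\tfrac56n\phi\big(\tfrac65|m|\big)+\tfrac16n\mathbb E\phi\big(6(u\wedge2t)\big)\le3x.$$
For symmetric $\zeta$ take $m=0$. Then $h'$ and $h''$ are nondecreasing functions of $|\zeta|$, so the same decomposition works for any stochastically smaller nonnegative variable. ∎
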